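\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}
\usepackage[margin=1in]{geometry}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\negl}{s^{-\omega(1)}}
\newtheorem{mr}{Theorem}
\newtheorem*{mr*}{Theorem}
\newtheorem*{conjecture}{Planted Clique Conjecture}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\title{A cubic quantum speedup for binary recommendation systems, assuming planted clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tang showed that the quantum recommendation algorithm of Kerenidis and Prakash has no exponential speedup.
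We ask how much speedup remains in the model for which both algorithms were designed: a binary preference matrix close to rank $k$, with a random constant fraction of its entries stored in a binary-tree data structure.
For every $\eps>0$ we give a distribution of such matrices on which the quantum algorithm finds, in time $\tilde O(\sqrt k)$, a product that a given user likes and has not seen.
Assuming the planted clique conjecture at every constant edge density, a polynomial-time classical algorithm that reads the data structure $k^{3/2-\eps}$ times does so with only a small constant probability.
Under this conjecture, then, a nearly cubic speedup survives every dequantization that uses this data structure.

For our distribution the exponent is tight, as classical time $\tilde O(k^{3/2})$ suffices.
The restriction on time cannot be dropped, as $\tilde O(k)$ reads suffice with unlimited computation.
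The proof rests on a relative-error form of planted clique hardness, which controls events of any inverse polynomial probability.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Quantum Machine Learning}

Kerenidis and Prakash \cite{KP17} gave a quantum algorithm that recommends a product in time $\tilde O(\sqrt k)$, at constant accuracy and sampling rate, when the preference matrix is close to rank $k$.
Tang \cite{Tan19} obtained the same guarantees classically, from the same data structure, in time $\operatorname{poly}(k)$ up to logarithmic factors.
She suggested that her exponents were far from the truth.
How far they can fall matters, because quadratic speedups are unlikely to pay for the overhead of early error-corrected quantum computers \cite{BMN21}.

{\bf What is known about the subroutine.}
Both algorithms sample from a row of a low-rank approximation of a matrix $A$, with singular value threshold $\sigma$.
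Here $\|A\|_F^2/\sigma^2$ plays the role of $k$.
Bakshi and Tang \cite{BT24} reduced the classical cost of this step to $\tilde O(k^2)$ when $\|A\|_2/\sigma$ and the other parameters are constant.
Mande and Shao \cite{MS25} proved a lower bound of $\tilde\Omega(k)$.
Recently, Chakrabarti, Herman, Kim, and Ozgul \cite{CHKO26} proved nearly quartic separations for several linear-algebraic sampling tasks, including sampling a row of a rank-one truncation.

{\bf What this leaves open.}
These lower bounds concern linear algebra on general matrices.
The matrices of \cite{CHKO26}, for example, are well conditioned, and so are far from low rank.
The input to the recommendation problem is much more special: it is a random subsample of a matrix that is both binary and nearly of low rank.
The goal is also weaker, since any new product that the user likes will do.
A classical algorithm could exploit both facts and avoid the subroutine altogether.
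We know of no earlier superquadratic separation for this problem.

\subsection{Recommendation Systems}

Our hard instance is a simple model of taste.
There are $k$ tags.
Each user and each product carries each tag with probability about $1/s$, where $s$ is a large constant times $\sqrt k$, and a user likes the products with which she shares a tag.
This is a bipartite random intersection graph \cite{KSS99}.
Few liked pairs share two tags, so the matrix is close to rank $k$.
We add a little noise, and a little padding to make all row norms equal.

Each tag plants a biclique on a $1/s$ fraction of the vertices, which connects the problem to sublinear algorithms for planted clique.
A sufficiently large clique of relative size $1/s$ can be detected with $\tilde O(s^2)$ queries by exhaustive search \cite{RS20}, and in time $\tilde O(s^3)$ by estimating degrees \cite{MAC20}.
Mardia, Asi, and Chandrasekher \cite{MAC20} and Mardia, Verchand, and Wein \cite{MVW24} gave evidence that $s^3$ is optimal, through lower bounds for restricted nonadaptive algorithms.
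That is the source of our exponent $3/2$.

Hardness of detection does not by itself give hardness of recommendation.
The algorithm is handed a user, who belongs to $\Theta(\sqrt k)$ of the bicliques, and it chooses which product to recommend.
So it wins if it can link a user to a product through any given tag with probability of order $1/k$.
To rule this out, we need to understand very rare events.

\subsection{Proof Sketch}

We state the results informally here, and in full in Sections~\ref{sec:lower} and~\ref{sec:upper}.

\begin{mr*}[\ref{thm:lower}, informal]
Assume the planted clique conjecture at every constant edge density.
For all constants $p\in(0,1)$, $\eps>0$, and small $\delta>0$, there is a distribution of binary matrices, within relative Frobenius distance $\sqrt{5\delta}$ of rank $k$ with high probability, with the following property.
Given a subsample at rate $p$, every polynomial-time classical algorithm making $k^{3/2-\eps}$ reads finds a liked, unseen product with probability at most $3\delta$.
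\end{mr*}

\begin{mr*}[\ref{thm:upper}, informal]
On the same distribution, such a product can be found with probability $1-O(\delta/(1-p))$ in quantum time $\tilde O(\sqrt k)$, in classical time $\tilde O(k^{3/2})$, or with $\tilde O(k)$ classical reads and unlimited time.
\end{mr*}

The lower bound has three steps.

{\bf Rare events.}
We first show that, under the conjecture, a small planted biclique changes the probability of any efficiently recognizable event by only a factor $1\pm o(1)$, plus a negligible term (Lemma~\ref{lem:rare}).
We start from a sparser graph and add random edges.
By hypercontractivity, the conditional probability of the event then has small enough variance to be estimated from one instance.
The closest earlier result we know is due to Hirahara and Shimizu \cite{HS24}, who amplify the conjecture to a nearly optimal bound on the additive advantage.

{\bf Heavy vertices.}
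Call a vertex heavy if the algorithm queries it nearly $s^2$ times or more, as in \cite{MVW24}.
We compute, up to a factor $1\pm o(1)$, the probability that a prescribed small set is exactly the set of heavy vertices in a tag (Proposition~\ref{prop:pin}).
The formula refers to a matrix from which the rest of the biclique has been erased.
This step uses the random parent map of Hajek, Wu, and Xu \cite{HWX15} and edge cloning as in \cite{BBH18}.

{\bf Splitting a tag.}
We count the user and the recommended product as heavy.
Once the rest is erased, a tag containing both looks almost like two tags, one containing the user and one containing the product.
We apply the formula in reverse to restore these two tags.
In the resulting instance, with $k+1$ tags, the probability we need is bounded by symmetry alone.

\subsection{Further Questions}

The exponent $3/2$ is tight for our distribution, but we do not know the worst-case exponent for binary matrices.
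Nor do we know whether $\tilde O(k)$ reads always suffice for them with unlimited time.
If they do, query lower bounds cannot show that the Kerenidis--Prakash algorithm has a superquadratic speedup in this model.

Our reduction uses noise, so it does not cover matrices of rank exactly $k$.
It also fixes the data structure, and says nothing about classical algorithms that maintain a different one.

\section{Definitions}\label{sec:def}

Fix rational constants $p\in(0,1)$, $\delta\in(0,1/10)$, $\eps\in(0,1/2)$, and $a>1$.
Asymptotics are as $k\to\infty$, and hidden constants may depend on these four.
We set
\begin{gather*}
s=\lceil\sqrt{k/\delta}\,\rceil,\qquad q=\delta^2,\qquad \gamma=\eps/2,\qquad c=\gamma/24,\\
Q=s^{3-2\gamma},\qquad \Delta=\lceil s^{2-\gamma}\rceil,\qquad
\lambda=\lceil s^{1-\gamma/2}\rceil,\qquad \eta=\frac{\log s}{\sqrt\lambda}.
\end{gather*}
The number $Q$ will be the query budget, and $\Delta$ the threshold for being heavy.

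All matrices have dimensions polynomial in $k$.
We write $A_i$ for the $i$th row of $A$, with the customary exception that $T_k$ is a best rank-$k$ approximation of $T$.
We identify a binary matrix with its set of ones and write $\vee$ for union.
Rows and columns are both called \emph{vertices}.
Algorithms never repeat a query.

\subsection{Planted Cliques}

\begin{conjecture}
Let $q_0\in(0,1/2]$ and $\beta>0$ be any constants.
No randomized polynomial-time classical algorithm, given $N$ and $\kappa$, distinguishes $G(N,q_0)$ from $G(N,q_0)$ with a uniformly random $\kappa$-clique added, with advantage at least $1/2$, for infinitely many pairs $(N,\kappa)$ with $\kappa\le N^{1/2-\beta}$.
\end{conjecture}

The conjecture is often stated only for $q_0=1/2$.
Like \cite[Hypothesis 1]{HWX15}, we need it for all constant densities.

An algorithm is \emph{efficient} if it is classical and randomized, runs in time $\operatorname{poly}(k)$, and takes $O(\log k)$ bits of advice.
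An efficient distinguisher with advantage $1-o(1)$ on graphs of size $k^{\Theta(1)}$ contradicts the conjecture, because one can try every advice string on self-generated samples and keep the best.
We ignore the exponentially small errors made in generating biased coins.

Our bicliques will have slightly random densities.
A \emph{popularity} is a random variable $\xi$ distributed as $\operatorname{Poisson}(\lambda)/\lambda$ conditioned on $|\xi-1|\le\eta$.
To form a \emph{random subset of rate $\alpha$}, draw a fresh popularity $\xi$ and include each element independently with probability $\alpha\xi$.
The letter $Z$ always denotes a matrix of independent $\Ber(q)$ entries.

\subsection{Relative Closeness}

For nonnegative quantities, write
\[ x\approx y\qquad\text{if}\qquad |x-y|\le O(s^{-c})\,y+\negl . \]
This relation is symmetric and can be chained a constant number of times.
Our estimates will hold uniformly over families of algorithms indexed by $O(\log k)$ bits, since the worst member can be named in the advice.
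They can therefore be summed over such families.

\begin{lemma}\label{lem:lr}
Two experiments each generate a sequence of symbols.
Suppose that, given the history, their laws for the next symbol are identical except in at most $N$ steps, in which all probabilities agree within a factor $1\pm\beta$.
If $\beta\sqrt N=O(s^{-\gamma/2})$, then the probabilities $x,y$ of any event in the two experiments satisfy $x\approx y$.
\end{lemma}
\begin{proof}
The log-likelihood ratio is a sum of at most $N$ terms, each of size $O(\beta)$ and with conditional mean $O(\beta^2)$ in either experiment.
By Azuma's inequality, its absolute value is at most $s^{-c}$ except with probability $\exp(-\Omega(s^{\gamma-2c}))$.
\end{proof}

\section{Data Structure}\label{sec:ds}

We use the model of \cite{KP17} and \cite[Sections 3 and 5]{Tan19}.
The preference matrix is $T\in\{0,1\}^{n\times n}$, and user $i$ \emph{likes} product $j$ if $T_{ij}=1$.
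The input $A$ has independent entries, equal to $T_{ij}/p$ with probability $p$ and to zero otherwise.
Product $j$ is \emph{unseen} by $i$ if $A_{ij}=0$.

\begin{definition}
An algorithm \emph{succeeds} for user $i$ if it outputs a product $j$ with $T_{ij}=1$ and $A_{ij}=0$.
\end{definition}

The second condition is what makes the task nontrivial, since a sample from $A_i$ is always liked.

Each row of $A$ is stored at the leaves of a complete binary tree, whose nodes hold the sums of the squared entries below them.
One more such tree stores the row norms.
A \emph{read} returns the contents of any one node, or a leaf of any one tree sampled in proportion to its weight.
This includes all the sampling and query operations of \cite[Proposition 3.2]{Tan19}.
Quantum algorithms access the nodes in superposition.
Neither side pays for building the trees.

We use the quantum algorithm in the following form, which is obtained from the singular value threshold projectors of \cite{GSLW19}.

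\begin{proposition}[\cite{KP17,GSLW19}]\label{prop:kp}
For $0<\sigma\le\|A\|_F$ there is a function $g$ with values in $[0,1]$, zero on $[0,\sigma/2]$ and one on $[\sigma,\infty)$, such that the following holds with $P=g(\sqrt{A^TA})$.
Given $i$, a quantum algorithm running in time $\tilde O(\|A\|_F/\sigma)$ outputs each $j$ with probability $(A_iP)_j^2/\|A_i\|^2$ and otherwise reports failure, up to error $1/k$ in total variation.
\end{proposition}

\section{Main Reduction}\label{sec:red}

Throughout this section we assume the Planted Clique Conjecture.
We study a single tag, that is, the matrix $Z\vee(U\times V)$, where $U$ and $V$ are independent random subsets of the rows and columns.
Their popularities are $\xi$ and $\xi'$, and their rate is $1/s$ unless stated otherwise.

\begin{definition}
A \emph{listing algorithm} is an efficient algorithm that queries at most $Q$ entries.
As it runs, it appends vertices one at a time to a list $H$ of final size $O(s^{1-\gamma})$.
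It must append a vertex before making a $(\Delta+1)$st query at that vertex.
\end{definition}

Let $W=X\cup Y$ consist of a set $X$ of rows and a set $Y$ of columns.
Define
\begin{align*}
R_W&=Z\vee\big((U\cup X)\times(V\cup Y)\big),\\
I_W&=Z\vee(X\times V)\vee(U\times Y)\vee(X\times Y).
\end{align*}
In $R_W$ the vertices of $W$ are pinned into the biclique.
In $I_W$, only the part of that biclique touching $W$ is kept.
An entry is \emph{free} if neither its row nor its column is in $W$.
We aim for the following formula.

\begin{proposition}\label{prop:pin}
For every listing algorithm, uniformly over sets $W$ of bounded size,
\[ \Pr_{Z\vee(U\times V)}\big[\text{accept},\ H\cap(U\cup V)=W\big]\ \approx\ s^{-|W|}\,\Pr_{I_W}\big[\text{accept},\ W\subseteq H\big]. \]
\end{proposition}

We first treat a small matrix that can be read in full, then a large matrix queried with bounded degree, and then pinned vertices.

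\subsection{Rare Events}

Let $r=\lceil\lambda s/\log s\rceil$.
Let $\mathcal N_{q_1}$ be the law of an $r\times r$ matrix with independent $\Ber(q_1)$ entries.
To obtain $\mathcal P_{q_1}$, also set $K\times K'$ to one, where $K$ and $K'$ are uniformly random sets of sizes $\lambda\xi$ and $\lambda\xi'$.

\begin{lemma}\label{lem:rare}
Let $q_1\in(0,1/2]$ be a rational constant.
If an efficient test accepts $\mathcal N_{q_1}$ with probability $\mu_0$ and $\mathcal P_{q_1}$ with probability $\mu_1$, then $|\mu_1-\mu_0|\le s^{-c}\mu_0+\negl$.
\end{lemma}

The proof uses a hypercontractive inequality of a standard kind, which we verify in the appendix.

\begin{lemma}\label{lem:hyper}
For $q_1\in(0,1/2]$, $\theta\in(0,1)$, and $b\ge2$, there is a rational $q_0\in(0,q_1)$ with the following property.
Let $G$ be any finite array of independent $\Ber(q_0)$ bits.
Obtain $G'$ by changing each zero to one independently with probability $(q_1-q_0)/(1-q_0)$.
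Then $\|\E[F(G')\mid G]\|_b\le\|F(G')\|_{1+\theta}$ for every $F\ge0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:rare}]
Fix $C\ge1$ and put $\bar\mu=\mu_0+s^{-C}$.
Suppose that $|\mu_1-\mu_0|>s^{-c}\bar\mu$ for infinitely many $k$.
We will contradict the conjecture.

{\bf Smoothing the test.}
Let $F(G')$ be the probability that the test accepts $G'$ after a random permutation of its rows and columns.
Given $K$ and $K'$, the mean of $F$ depends only on their sizes $u,v$.
Call it $\mu_{u,v}$.

Apply Lemma~\ref{lem:hyper} with $\theta=c/(2C)$ and $b=20/c$, and put $f(G)=\E[F(G')\mid G]$.
Under $\mathcal N_{q_0}$, the mean of $f$ is $\mu=\mu_0$.
Under $\mathcal P_{q_0}$ given $K,K'$, it is $\mu=\mu_{u,v}$.
In both cases, applying the lemma to the unplanted entries and using $0\le F\le1$ gives
\begin{equation}\label{eq:moment}
\|f\|_2\le\|f\|_b\le\mu^{1/(1+\theta)}\le\mu^{1-\theta}.
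\end{equation}
Put $\tau=s^c\bar\mu$.
Since $\bar\mu^{-\theta}\le s^{c/2}$, Markov's inequality gives
\begin{equation}\label{eq:tail}
\Pr_{\mathcal N_{q_0}}[f>\tau]\le s^{-cb/2}=s^{-10}.
\end{equation}
By repeated sampling we can compute $f(G)$ within $s^{-C-1}$ in polynomial time, with exponentially small failure probability.
This precision suffices below.
The numbers $\mu_0,\mu_1,\tau$ are supplied as advice to the same precision.

{\bf Cutting up a graph.}
Let $m=\lceil s^{\gamma/4}\rceil\ge s^{6c}$ and $m'=\lceil s^{\gamma/3}\rceil$.
Take a planted clique instance with density $q_0$, with $N=m'r$ vertices, and with $\kappa=m'\lambda$ or $\kappa=2m'\lambda$.
We have $s\le N\le s^2$ and $\kappa^2/N=O(s^{-\gamma/6}\log s)$, so the conjecture applies.
Split the first $2mr$ vertices into $m$ pairs of groups of size $r$, and let $G_1,\dots,G_m$ be the adjacency matrices between paired groups.
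Without a clique, these are independent samples from $\mathcal N_{q_0}$.

{\bf Case 1: $\mu_{u,v}\le4\tau$ for all possible sizes $u,v$.}
Take $\kappa=m'\lambda$.
With a clique, $(G_1,\dots,G_m)$ is within $o(1)$ in total variation of $m$ independent samples from $\mathcal P_{q_0}$, for three reasons.
\begin{itemize}
\item The clique indicators of the $2mr$ vertices are within $O(m/m')$ of independent $\Ber(\lambda/r)$ bits. This is the bound of \cite[Theorem 4]{DF80}: $t$ draws with and without replacement from a two-colour urn of size $N$ differ by $O(t/N)$.
\item The laws $\operatorname{Bin}(r,\lambda/r)$ and $\operatorname{Poisson}(\lambda)$ differ by at most $\lambda/r$ \cite{BH84}, and $m\lambda/r=o(1)$.
\item The conditioning in the definition of a popularity removes mass $\negl$.
\end{itemize}
By \eqref{eq:moment}, under both $\mathcal N_{q_0}$ and $\mathcal P_{q_0}$ we have $\E f^2\le(4\tau)^{2-2\theta}\le16s^{3c}\bar\mu^2$.
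The average of $m$ independent values of $f$ thus has standard deviation at most $4s^{-3c/2}\bar\mu=o(|\mu_1-\mu_0|)$.
Comparing the average of the $f(G_l)$ with $(\mu_0+\mu_1)/2$ gives advantage $1-o(1)$.

{\bf Case 2: $\mu_{u,v}>4\tau$ for some $u,v\le(1+\eta)\lambda$.}
Take $\kappa=2m'\lambda$.
For each $l\in[m]$ and $x,y\in[r]$, form $G_l^{x,y}$ by keeping the top-left $x\times y$ corner of $G_l$ and redrawing all other entries from $\Ber(q_0)$.
Report a clique if some estimate of $f(G_l^{x,y})$ exceeds $3\tau/2$.
Without a clique, \eqref{eq:tail} bounds the probability of this by $mr^2s^{-10}+o(1)=o(1)$.

Now suppose there is a clique, and condition on its location.
With probability $1-o(1)$, every group contains at least $(1+\eta)\lambda$ clique vertices.
Then for each $l$ there is a corner containing exactly $u$ clique rows and $v$ clique columns.
The $m$ matrices formed from these corners are independent.
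For each of them, \eqref{eq:moment} and the Paley--Zygmund inequality give
\[ \Pr[f>2\tau]\ \ge\ \frac{\mu_{u,v}^2}{4\E f^2}\ \ge\ \frac{\mu_{u,v}^{2\theta}}4\ \ge\ \frac{s^{-c}}4 . \]
Since $ms^{-c}\to\infty$, we report a clique with probability $1-o(1)$.

One of the two cases occurs for infinitely many $k$, which contradicts the conjecture.
\end{proof}

\subsection{Queries of Bounded Degree}

\begin{lemma}\label{lem:degree}
Let $U,V$ have any rates $\alpha,\alpha'=O(1/s)$ that are rationals of $O(\log k)$ bits.
Suppose an efficient algorithm makes at most $Q$ queries, and at most $\Delta$ at each vertex.
Then $\Pr_{Z\vee(U\times V)}[\text{accept}]\approx\Pr_Z[\text{accept}]$.
\end{lemma}
\begin{proof}
Fix $C$, let $\ell$ be a large constant, and put $t=\ell^2$.
We simulate the algorithm using a matrix $G$ drawn from $\mathcal N_{q^t}$ or $\mathcal P_{q^t}$.

First make $t$ copies of each entry of $G$.
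A one becomes $t$ ones.
A zero becomes $t$ independent $\Ber(q)$ bits conditioned on not all being one.
Thus the copies are ones on the planted biclique and independent $\Ber(q)$ bits elsewhere.

Next, independently give each row of the large matrix a uniformly random \emph{parent} in $[r]$ with probability $\alpha r/\lambda=o(1)$, and no parent otherwise.
Do the same for columns, using $\alpha'$.
If both vertices of a query have parents, answer with the next unused copy of the corresponding entry of $G$, and abort if none is left.
Answer all other queries with fresh $\Ber(q)$ bits.

Imagine that there were infinitely many copies.
The simulation would then be exact in both cases: given $K$, each row has its parent in $K$ independently with probability $(\alpha r/\lambda)(|K|/r)=\alpha\xi$, and likewise for columns.
So the error of the simulation is at most its probability of aborting.

Under $\mathcal N_{q^t}$, with infinitely many copies, the set of queries is independent of the parents.
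An abort requires more than $\ell^2$ queries to map to one entry of $G$.
A bipartite graph with that many edges contains a matching or a star with $\ell$ edges.
The queries contain at most $Q^\ell$ such matchings and $2Q\Delta^{\ell-1}$ such stars, so
\[ \Pr_{\mathcal N_{q^t}}[\text{abort}]\le r^2(Q/r^2)^\ell+2Q(\Delta/r)^{\ell-1}. \]
Both $Q/r^2$ and $\Delta/r$ are $O(s^{-\gamma/2}\log s)$, so this is at most $s^{-C}$ for large $\ell$.

Aborting is an efficiently recognizable event.
By Lemma~\ref{lem:rare}, it has probability $O(s^{-C})$ under $\mathcal P_{q^t}$ as well.
Applying Lemma~\ref{lem:rare} again, now to the event that the simulation accepts, gives
\[ \big|\Pr_{Z\vee(U\times V)}[\text{accept}]-\Pr_Z[\text{accept}]\big|\le s^{-c}\Pr_Z[\text{accept}]+O(s^{-C}). \]
Since $C$ was arbitrary, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:pinned}
Let $W$ have bounded size.
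Suppose an efficient algorithm makes at most $Q$ queries, and queries at most $\Delta$ free entries at each vertex.
Then $\Pr_{R_W}[\text{accept}]\approx\Pr_{I_W}[\text{accept}]$.
\end{lemma}
\begin{proof}
The \emph{pattern} of a row outside $X$ is its list of entries in the columns $Y$.
Its \emph{type} is its pattern together with whether it belongs to $U$.
Define both notions symmetrically for columns.
Given the popularities, types are independent, and they have the same law in $R_W$ and $I_W$.
The entries in $X\times Y$ are ones in both.

We build a simulator that draws all patterns itself, from the law they would have if $\xi=\xi'=1$.
A vertex is a \emph{candidate} if its pattern is all ones.
For a row this has probability
\[ \pi=1/s+(1-1/s)q^{|Y|}=\Theta(1), \]
and for a column it has the analogous probability $\pi'$.
The simulator forwards free queries between two candidates to the oracle of Lemma~\ref{lem:degree}, with rates $1/(\pi s)$ and $1/(\pi's)$.
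It answers other free queries with fresh $\Ber(q)$ bits.
By that lemma, its acceptance probabilities with the planted and unplanted oracles are related by $\approx$.

With the planted oracle, call a row a member if it is a candidate and lies in the oracle's planted set.
Condition on the popularities and compare its type with the type of a row of $R_W$.
\begin{itemize}
\item A member has probability $\xi/s$ in both.
\item A nonmember with the all-ones pattern has probability $\pi-\xi/s$ here, and $(1-\xi/s)q^{|Y|}$ in $R_W$.
\item For every other type, the ratio of the two probabilities is $(1-1/s)/(1-\xi/s)$.
\end{itemize}
All ratios are $1\pm O(\eta/s)$, and the same holds for columns.
Given the types, the answers have the same law in the two experiments.

Reveal the type of each vertex when it is first touched.
At most $2Q$ types are revealed, and $(\eta/s)\sqrt Q\le s^{-3\gamma/4}\log s$.
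Lemma~\ref{lem:lr} therefore relates the planted simulation to $R_W$.
The same comparison of patterns relates the unplanted simulation to $I_W$, since in both of these the free entries are pure noise.
\end{proof}

\subsection{Proof of Proposition \ref{prop:pin}}

\begin{proof}
We may assume that the algorithm $\cA$ accepts only when $W\subseteq H$.
Call a run \emph{clean} if no vertex of $H\setminus W$ is in $U\cup V$.
Given the popularities, the event $W\subseteq U\cup V$ has probability $(1\pm O(\eta))s^{-|W|}$, and conditioning on it produces $R_W$.
So it suffices to prove
\begin{equation}\label{eq:clean}
\Pr_{R_W}[\cA\text{ accepts, clean}]\approx\mu,\qquad\text{where }\mu=\Pr_{I_W}[\cA\text{ accepts}].
\end{equation}

Let $\cA^\circ$ run $\cA$, but use its own $\Ber(q)$ coin to answer any free query at a vertex already in $H$.
On $I_W$ this does not change the law of the run.
On $R_W$, couple the coins with the corresponding entries of $Z$.
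The first answer on which the two runs differ must be a free entry of $U\times V$ at a vertex listed in both runs, and then neither run is clean.
Hence we may replace $\cA$ by $\cA^\circ$ in \eqref{eq:clean}.

The algorithm $\cA^\circ$ satisfies the hypothesis of Lemma~\ref{lem:pinned} for $W$ and for every superset of $W$.
In particular, $\Pr_{R_W}[\cA^\circ\text{ accepts}]\approx\mu$.
It remains to bound the accepting runs that are not clean.

For $v\notin W$, let $\cE_v$ be the event that $\cA^\circ$ accepts and lists $v$.
Pinning $v$ and applying Lemma~\ref{lem:pinned} gives
\begin{equation}\label{eq:extra}
\Pr_{R_W}[\cE_v,\ v\in U\cup V]\le\frac2s\Pr_{R_{W\cup\{v\}}}[\cE_v]\approx\frac2s\Pr_{I_{W\cup\{v\}}}[\cE_v].
\end{equation}
Suppose $v$ is a row, the other case being symmetric.
The matrices $I_{W\cup\{v\}}$ and $I_W$ agree outside row $v$.
Condition on that common part and on the popularities.
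The columns outside $Y$ then lie in $V$ independently, each with probability at most $2q^{-|X|}/s$.

So in $I_{W\cup\{v\}}$, row $v$ is all ones on $Y$, and its other entries are independent with means $q+O(1/s)$.
In $I_W$, it is all ones on $Y$ with probability at least $q^{|Y|}$, and independently its other entries are independent $\Ber(q)$ bits.
The algorithm $\cA^\circ$ queries at most $\Delta$ of those other entries, and $\sqrt\Delta/s=O(s^{-\gamma/2})$.
By Lemma~\ref{lem:lr},
\[ \Pr_{I_{W\cup\{v\}}}[\cE_v]\le O(1)\Pr_{I_W}[\cE_v]+\negl . \]
Since $|H|=O(s^{1-\gamma})$, we have $\sum_v\Pr_{I_W}[\cE_v]\le O(s^{1-\gamma})\mu$.
Summing \eqref{eq:extra} over $v$ bounds the probability of an accepting, unclean run by $O(s^{-\gamma})\mu+\negl$.
This proves \eqref{eq:clean}.
\end{proof}

We will also need to know that a listing algorithm rarely lists many vertices of one tag.

\begin{corollary}\label{cor:few}
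Run a listing algorithm on $Z\vee(U\times V)$, and let $N=|H\cap(U\cup V)|$.
For every constant integer $h\ge0$, $\Pr[N\ge h]=O(s^{-ch})$.
\end{corollary}
\begin{proof}
Let $|W|=h$ and make the algorithm always accept.
Apply Proposition~\ref{prop:pin} to the algorithm, and also to the version that stops as soon as $W\subseteq H$.
The right-hand sides are equal.
The left-hand sides are the probabilities that $W$ is the set of all listed vertices of $U\cup V$, and that it is the set of the first $h$ of them.
Summing over $W$ gives $\Pr[N=h]\approx\Pr[N\ge h]$.
Thus $\Pr[N\ge h+1]\le O(s^{-c})\Pr[N\ge h]+\negl$, and the claim follows by induction.
\end{proof}

\section{Application to Recommendations}

\subsection{Preference Matrix}\label{sec:matrix}

Let $n$ and $w$ be the least powers of two with $n\ge k^a$ and $w\ge\log^2k$, and let $d=\lceil(\delta+2\delta^2)w\rceil$.
There are $n$ users and $n$ products.
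The products form consecutive \emph{blocks} of length $2w$, each with $w$ \emph{ordinary} and $w$ \emph{spare} products.

\begin{definition}
For each tag $z\in[k]$, draw a random subset $U_z$ of the users and a random subset $V_z$ of the ordinary products, all independently at rate $1/s$.
On users and ordinary products, put
\[ M=Z\vee\bigvee_{z\in[k]}(U_z\times V_z). \]
For each user $x$ and each block, form a queue.
It begins with the block's ordinary products $y$ having $M_{xy}=1$, in increasing order, and ends with the block's spare products, in an independent uniformly random order.
User $x$ likes the first $d$ products in the queue.
This defines $T$.
\end{definition}

Every row of $T$ has exactly $nd/(2w)=\Theta(n)$ ones.
So every user is typical in the sense of \cite{KP17,Tan19}, and $\|T\|_F/\sqrt{nk}\to\infty$.
The next lemma supplies the remaining assumption of their model.
Its proof is in the appendix.

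\begin{lemma}\label{lem:regular}
Except with probability $\negl$, the following hold.
\begin{enumerate}
\item[(a)] Every user and every ordinary product has $(1+o(1))k/s$ tags.
\item[(b)] Any two users, and any two ordinary products, share at most $\log^2s$ tags.
\item[(c)] $T$ agrees with $M$ on the ordinary products.
\end{enumerate}
Parts (a) and (b) also hold with $k+1$ tags and the same $s$.
Moreover, with probability $1-o(1)$ we have $\|T-T_k\|_F\le\sqrt{5\delta}\,\|T\|_F$.
\end{lemma}

\subsection{Matrix Sampling}

The padding ensures that the upper levels of the data structure carry no information about $M$.
Fix a user $i$ and an efficient recommender that makes at most $k^{3/2-\eps}$ reads.
Let $J$ be its output if that is an ordinary product unseen by $i$, and let $J=\bot$ otherwise.
The rules that produce $T$, $A$, and $J$ make sense for every binary matrix $M$.
Write $g_j(M)=\Pr[J=j\mid M]$.

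\begin{lemma}\label{lem:simulate}
There is a listing algorithm that, given queries to any $M$, outputs $J$ with this conditional law.
Its list contains $i$, and contains $J$ when $J\ne\bot$.
\end{lemma}
\begin{proof}
For each row and block, count the nonzero entries of $A$.
Whatever $M$ is, these counts are independent $\operatorname{Bin}(d,p)$ variables, so the algorithm can draw them in advance.
Blocks are subtrees, so the counts determine all nodes at or above the level of the blocks, including the tree of row norms.

A read goes below this level in at most one block of one row.
When it first does so, query the $w$ relevant entries of $M$, form the queue, and choose a uniformly random subset of the $d$ liked products of the size already drawn.
One further read checks whether the output is unseen.
This takes at most $w(k^{3/2-\eps}+1)\le Q$ queries for large $k$.

List $i$ at the start, $J$ at the end, and any vertex just before its $(\Delta+1)$st query.
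The list has size at most $2+2Q/\Delta=O(s^{1-\gamma})$.
\end{proof}

\begin{lemma}\label{lem:monotone}
For every $M$ and every ordinary product $j$, we have $g_j(M\vee\{(i,j)\})\le g_j(M)$.
\end{lemma}
\begin{proof}
Fix the orders of the spare products.
Let $T^+$ and $T$ be the preference matrices built from $M\vee\{(i,j)\}$ and $M$.
The change at most inserts $j$ into one queue, so $|T^+|=|T|$ and $T^+\setminus\{(i,j)\}\subseteq T$.

Given $T$, a set $B$ is the support of $A$ with probability $p^{|B|}(1-p)^{|T|-|B|}$ if $B\subseteq T$, and zero otherwise.
Hence every $B$ that omits $(i,j)$ is at least as likely under $T$ as under $T^+$.
Only such supports can lead to $J=j$.
\end{proof}

\subsection{Proof of Theorem 1}\label{sec:lower}

\begin{mr}\label{thm:lower}
Assume the Planted Clique Conjecture at every constant edge density.
Fix $p,\delta,\eps,a$ as in Section~\ref{sec:def}, draw $T$ as in Section~\ref{sec:matrix}, and store its subsample $A$ as in Section~\ref{sec:ds}.
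Consider a randomized classical algorithm that runs in time $\operatorname{poly}(k)$ and makes at most $k^{3/2-\eps}$ adaptive reads.
For all large $k$ and every user $i$, it succeeds with probability at most $3\delta$, over $T$, $A$, and its own coins.
\end{mr}

\begin{proof}
A liked product is spare, or has $Z_{ij}=1$, or shares a tag with $i$.
We bound the three contributions in turn.

{\bf Spare products.}
Condition on $M$ and $A$.
In each block, the spare products liked by $i$ form a uniformly random set of a fixed size, at most $d$, among the sets containing those already seen.
So an unseen spare product is liked with probability at most $d/w=\delta+2\delta^2+o(1)$.

{\bf Noise.}
By Lemma~\ref{lem:monotone},
\[ \sum_j\Pr[J=j,\ Z_{ij}=1]=q\sum_j\E\, g_j(M\vee\{(i,j)\})\le q\sum_j\E\, g_j(M)\le\delta^2 . \]

{\bf Shared tags.}
Use the listing algorithm of Lemma~\ref{lem:simulate}.
Write $\Pr_k$ for probabilities in the actual experiment, and $\Pr_{k+1}$ for those of the same algorithm when $M$ has one more independent tag.
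The algorithm sees only $M$, so the tags are exchangeable in both experiments.
It suffices to show
\begin{equation}\label{eq:goal}
k\Pr\nolimits_k[i\in U_1,\ J\in V_1]\le\delta+o(1).
\end{equation}
We can apply Section~\ref{sec:red} to any one tag, by letting the listing algorithm generate the other tags itself.
Put $h=\lceil3/c\rceil$.
By Corollary~\ref{cor:few}, the list contains $h$ or more vertices of tag $1$ with probability $O(s^{-3})$.

Now fix $j$ and $W=X\cup Y$ with $i\in X$, $j\in Y$, and $|W|<h$.
Let $M_W$ be the union of $Z$, $X\times V$, $U\times Y$, and $k-1$ independent tags.
Define
\[ \psi(j,W)=s^{-|W|}\Pr_{M_W}[J=j,\ W\subseteq H], \]
and define $\psi^+(j,W)$ in the same way with $M_W\vee(X\times Y)$ in place of $M_W$.
Proposition~\ref{prop:pin} gives
\begin{equation}\label{eq:one}
\Pr\nolimits_k\big[J=j,\ H\cap(U_1\cup V_1)=W\big]\approx\psi^+(j,W).
\end{equation}

Adding $X\times Y$ to $M_W$ has the same effect as conditioning $Z$ to be one on $X\times Y$.
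When $W=\{i,j\}$, the condition $W\subseteq H$ follows from $J=j$, so Lemma~\ref{lem:monotone} applies.
Therefore
\begin{equation}\label{eq:corner}
\psi^+(j,W)\le q^{-h^2}\psi(j,W),\qquad \psi^+(j,\{i,j\})\le\psi(j,\{i,j\}).
\end{equation}

Next we recognize $\psi$ in the experiment with $k+1$ tags:
\begin{equation}\label{eq:two}
\Pr\nolimits_{k+1}\big[J=j,\ H\cap(U_1\cup V_1)=X,\ H\cap(U_2\cup V_2)=Y\big]\approx\psi(j,W).
\end{equation}
To see this, apply Proposition~\ref{prop:pin} to tag $1$ and the set $X$.
The algorithm generates tag $2$ itself, so it can check the condition on that tag before accepting.
This replaces tag $1$ by $X\times V_1$, replaces its condition by $X\subseteq H$, and contributes a factor $s^{-|X|}$.
Then apply the proposition to tag $2$ and the set $Y$, with the algorithm generating $V_1$.
This replaces tag $2$ by $U_2\times Y$, replaces its condition by $Y\subseteq H$, and contributes a factor $s^{-|Y|}$.
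The resulting matrix has the law of $M_W$.

For distinct tags $z,z'$, let $\cE_{zz'}$ be the event that $i\in U_z$ and $J\in V_{z'}$.
Let $\cE'_{zz'}$ be the event that, in addition, $H$ contains another user of $U_z$ or another product of $V_{z'}$.
The events in \eqref{eq:two} are disjoint for distinct pairs $(j,W)$.
They all imply $\cE_{12}$, and those with $|W|>2$ imply $\cE'_{12}$.
Summing \eqref{eq:one}, \eqref{eq:corner}, and \eqref{eq:two} yields
\begin{equation}\label{eq:split}
\Pr\nolimits_k[i\in U_1,\ J\in V_1]\le(1+o(1))\Pr\nolimits_{k+1}[\cE_{12}]+O\big(\Pr\nolimits_{k+1}[\cE'_{12}]\big)+O(s^{-3}).
\end{equation}

Finally, we count.
Under parts (a) and (b) of Lemma~\ref{lem:regular}, whatever $J$ and $H$ are, $\cE_{zz'}$ holds for at most $(1+o(1))k^2/s^2$ ordered pairs of tags.
The event $\cE'_{zz'}$ holds for at most
\[ |H|\cdot\log^2s\cdot\frac{2k}s=O(ks^{-\gamma}\log^2s)=o(k) \]
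pairs.
There are $k(k+1)$ ordered pairs, so exchangeability gives $\Pr_{k+1}[\cE_{12}]\le(1+o(1))/s^2$ and $\Pr_{k+1}[\cE'_{12}]=o(1/k)$.
Since $k/s^2\le\delta$, substituting into \eqref{eq:split} proves \eqref{eq:goal}.

The three contributions total $2\delta+3\delta^2+o(1)$, which is less than $3\delta$ for large $k$.
The bound is uniform in $i$, because $i$ can be part of the advice.
\end{proof}

Theorem~\ref{thm:lower} also applies to the guarantee in \cite[Theorem 2]{Tan19}, which is closeness in total variation to the uniform distribution on the user's liked products.
A $1-p-o(1)$ fraction of those products are unseen.
So an output within distance $(1-p)/2$ of that distribution succeeds with probability at least $(1-p)/2-o(1)$.
An algorithm as in Theorem~\ref{thm:lower} can therefore meet this guarantee for an expected fraction of at most $6\delta/(1-p)+o(1)$ of the users, and $\delta$ can be as small as we like.

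\subsection{Proof of Theorem 2}\label{sec:upper}

\begin{mr}\label{thm:upper}
Draw $T$ and $A$ as in Theorem~\ref{thm:lower}.
With no hardness assumption, each of the following exists, for every user $i$.
\begin{enumerate}
\item A quantum algorithm running in time $\tilde O(\sqrt k)$ that fails with probability at most $80\delta/(1-p)+o(1)$.
\item A classical algorithm running in time $\tilde O(k^{3/2})$ that fails with probability $o(1)$.
\item A classical algorithm making $O(k\log^4k)$ reads, with unlimited time, that fails with probability at most $2\delta/(1-p)+o(1)$.
\end{enumerate}
\end{mr}

\begin{proof}
We prove the first two parts here and the third in Appendix~\ref{sec:variant}.

{\bf The quantum algorithm.}
This is the algorithm of \cite{KP17}, and we include its analysis for completeness.
Let $\rho=\sqrt{5\delta}$ and apply Proposition~\ref{prop:kp} with $\sigma=\rho\|T\|_F/\sqrt k$.
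Repeat it up to $\lceil\log k\rceil$ times, and return the first unseen product obtained.
Since $\|A\|_F\le\|T\|_F/p$, this takes time $\tilde O(\sqrt k)$.

Given $T$, the entries of $A-T$ are independent, bounded, and centered, so $\|A-T\|_2=O(\sqrt n)$ with probability $1-o(1)$.
The matrix $P$ has rank at most $4\|A\|_F^2/\sigma^2=O(k)$.
Hence
\[ \|(A-T)P\|_F=O(\sqrt{nk}),\qquad \|T(I-P)\|_2\le\sigma+O(\sqrt n). \]
Splitting $T(I-P)$ along the column space of $T_k$ and its complement gives
\[ \|T(I-P)\|_F\le\sqrt k\,\|T(I-P)\|_2+\|T-T_k\|_F. \]
By Lemma~\ref{lem:regular} and $\sqrt{nk}=o(\|T\|_F)$, the matrix $D=AP$ satisfies $\|T-D\|_F\le(2\rho+o(1))\|T\|_F$ with probability $1-o(1)$.

Let a prime denote the restriction of a row to that user's unseen products, and put $e_x=\|D'_x-T'_x\|/\|T'_x\|$.
With high probability, $\|T'_x\|^2=(1-p+o(1))\|T_x\|^2$ for all $x$.
Then the average of $e_x^2$ over users is at most $20\delta/(1-p)+o(1)$.

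If $e_x\le1/2$, then $\|D'_x\|\ge\|T'_x\|/2$.
Each attempt then yields an unseen product with constant probability, and that product is disliked with probability at most $4e_x^2+o(1)$.
So the failure probability is at most $4e_x^2+o(1)$, a bound that is trivial when $e_x>1/2$.
Users are exchangeable, so averaging proves part 1.

{\bf The classical algorithm.}
We use triples of users to identify a tag, in the manner of overlapping clustering for dictionary learning \cite{AGM14}.
By Lemma~\ref{lem:regular}(c), we may treat the ordinary part of $A$ as a subsample of $M$.
Let $B$ be its support.

Condition on the popularities and on the users' tag sets $S_x$, assumed to satisfy parts (a) and (b) of that lemma.
The columns of $B$ are then independent and identically distributed.
For one product $y$, let $\chi_x$ indicate that $y$ has no tag in $S_x$.
Given the tags of $y$, the bits $B_{xy}$ are independent with means $p-p(1-q)\chi_x$.
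Also, $\E\chi_x=e^{-\delta}+o(1)$.

For distinct users $1,2,3$, put
\[ t_{12}=-\sum_{z\in S_1\cap S_2}\log\Pr[y\notin V_z]=(1+o(1))\frac{|S_1\cap S_2|}s, \]
and define $t_{13},t_{23},t_{123}$ likewise.
Then
\[ \frac{\E\chi_1\chi_2}{\E\chi_1\E\chi_2}=e^{t_{12}},\qquad
\frac{\E\chi_1\chi_2\chi_3}{\E\chi_1\E\chi_2\E\chi_3}=e^{t_{12}+t_{13}+t_{23}-t_{123}}. \]
Expanding the exponentials, with $\nu=p(1-q)e^{-\delta}$, gives for $l\in\{2,3\}$
\[ \E\prod_{x=1}^l(B_{xy}-\E B_{xy})=(\nu^l+o(1))\frac{|S_1\cap\dots\cap S_l|}s+O\Big(\frac{\log^4s}{s^2}\Big). \]
By Hoeffding's inequality, $\lceil s^2\log^3s\rceil$ columns determine these moments within $o(1/s)$, simultaneously for all pairs and triples, except with probability $\negl$.
So in time $\tilde O(s^2)$ we can test whether two or three users share no tag, one tag, or more.
With $\ell=\lceil\log^2s\rceil$, proceed as follows.
\begin{enumerate}
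\item Among $\ell$ other users, find a user $x$ who shares exactly one tag with $i$. Call that tag $z$.
\item Among $2s\ell$ further users, keep the first $\ell$ users $x'$ for which $i,x,x'$ share a tag.
\item Scan $s\ell$ ordinary products. Output one that is unseen by $i$ and seen by at least $p\ell/2$ of the kept users.
\end{enumerate}
This takes time $\tilde O(s^3)=\tilde O(k^{3/2})$.

For the analysis, drop the conditioning on tag sets and replace the tests by their correct answers.
Each trial in step 1 succeeds with probability $\delta e^{-\delta}+o(1)$, and each trial in step 2 with probability $(1+o(1))/s$.
So both steps finish with probability $1-o(1)$.
The kept users have tag $z$, and their other tags are unaffected by the selection.

They see a product in $V_z$ independently with probability $p$.
They see any other product satisfying Lemma~\ref{lem:regular}(a) independently with probability at most $p(\delta+q+o(1))<p/4$.
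By Hoeffding's inequality, the threshold in step 3 picks out exactly the scanned products in $V_z$, with high probability.
Each scanned product is in $V_z$ and unseen by $i$ with probability $(1-p+o(1))/s$, so one is found with probability $1-o(1)$.
User $i$ likes it.
\end{proof}

\appendix

\section{Deferred Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:hyper}]
Start with one bit.
Scale $F$ so that $\E F(G')=1$, write $F(1)=1+x$, and let $f=\E[F(G')\mid G]$.
Then $f(1)=1+x$ and $\E f=1$, so
\[ \operatorname{Var}f=\frac{q_0x^2}{1-q_0}\le2q_0x^2,\qquad \operatorname{Var}F\ge q_1x^2. \]
All values of $F$ and $f$ lie in $[0,1/q_1]$.
On this interval, Taylor's theorem gives constants $C_1,C_2>0$, independent of $q_0$, with
\begin{align*}
u^b&\le1+b(u-1)+C_1(u-1)^2,\\
u^{1+\theta}&\ge1+(1+\theta)(u-1)+C_2(u-1)^2.
\end{align*}
If $2C_1q_0\le C_2q_1$, it follows that $\|f\|_b^b\le\|F\|_{1+\theta}^{1+\theta}$.
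This is at most $\|F\|_{1+\theta}^b$, since $\|F\|_{1+\theta}\ge1$ and $b\ge1+\theta$.

For more bits, split the array into two parts, with averaging operators $\mathsf S_1$ and $\mathsf S_2$.
By induction and Minkowski's inequality, which applies because $b\ge1+\theta$,
\begin{align*}
\|\mathsf S_1\mathsf S_2F\|_b
&\le\big\|\,\|\mathsf S_2F\|_{L^{1+\theta}(G_1')}\big\|_{L^b(G_2)}\\
&\le\big\|\,\|\mathsf S_2F\|_{L^b(G_2)}\big\|_{L^{1+\theta}(G_1')}\le\|F\|_{1+\theta}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Condition on the popularities, which are all $1+o(1)$.
The counts in (a) and (b) are sums of independent bits, with means $(1+o(1))k/s=\Theta(s)$ and $\delta+o(1)$ respectively.
Chernoff bounds and a union bound prove both parts, with $k$ or $k+1$ tags.

Given a user's tags satisfying (a), her entries of $M$ are independent with mean at most $\delta+\delta^2+o(1)$.
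A block contains more than $d$ of these ones with probability $e^{-\Omega(w)}=\negl$.
This proves (c).

Let $L_{xy}$ be the number of tags shared by $x$ and $y$, taken to be zero for spare $y$.
The matrix $L$ has rank at most $k$.
Under (c), the number of liked spare entries is $\|T\|_F^2-|M|$, so
\[ \|T-L\|_F^2=\sum_{x,\ \text{ordinary }y}\Big((M_{xy}-L_{xy})^2+\frac dw-M_{xy}\Big). \]
For each ordinary entry we have
\[ (M_{xy}-L_{xy})^2\le Z_{xy}+L_{xy}(L_{xy}-1),\qquad M_{xy}\ge L_{xy}-\tfrac12L_{xy}(L_{xy}-1). \]
Also, $\E L_{xy}=\delta+o(1)$ and $\E[L_{xy}(L_{xy}-1)]\le\delta^2+o(1)$.
So each summand has mean at most $\frac92\delta^2+o(1)$.

The $n^2/2$ summands have bounded variance, and two of them are independent unless they share a row or a column.
By Chebyshev's inequality, their sum is at most $5\delta^2n^2/2\le5\delta\|T\|_F^2$ with probability $1-o(1)$.
\end{proof}

\section{Variant with Unlimited Computation}\label{sec:variant}

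We prove part 3 of Theorem~\ref{thm:upper}, which shows that Theorem~\ref{thm:lower} would be false without a bound on running time.
The algorithm fits a tag structure to a small submatrix by exhaustive search.

\begin{proof}
Let $m=\lceil s\log^2s\rceil$.
Read the entries of $A$ for $m$ users, including $i$, and $m$ ordinary products.
This is $O(k\log^4k)$ reads.
Restrict all matrices to these entries, and let $B$ be the support of $A$.
As before, we may treat $B$ as a subsample of $M$.

Let $\mathcal F$ be the family of unions of $k$ rectangles in which each vertex belongs to at most $2k/s$ rectangles.
Then $|\mathcal F|\le(k+1)^{4mk/s}=e^{o(m^2)}$.
Choose $F\in\mathcal F$ to maximize $2|F\cap B|/p-|F|$, breaking ties at random.
Output a uniformly random element of $F_i\setminus B_i$.

Given $M$, Hoeffding's inequality and a union bound show that, with high probability, all $F\in\mathcal F$ satisfy
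\[ \frac2p|F\cap B|-|F|=2|F\cap M|-|F|\pm o(m^2)=|M|-|F\triangle M|\pm o(m^2). \]
By Lemma~\ref{lem:regular}(a), the union of the true tags belongs to $\mathcal F$, and it differs from $M$ only on $Z$.
So the chosen $F$ has $\E|F\triangle M|\le(q+o(1))m^2$.
By symmetry among the $m$ users, $\E|F_i\triangle M_i|\le(q+o(1))m$.

For finite sets $S,S'$ with $S'$ nonempty, an attempt to draw a uniform element of $S$ fails to produce an element of $S'$ with probability at most $|S\triangle S'|/|S'|$.
Apply this with $S=F_i\setminus B_i$ and $S'=M_i\setminus B_i$.
With high probability $|S'|\ge(1-p)\delta m/2$.
Since $q=\delta^2$, the algorithm fails with probability at most $2\delta/(1-p)+o(1)$.
\end{proof}

\end{document}
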